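# The Limits of the Greedy Approach to Submodular Maximization with an Approximate Incremental Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a nondecreasing submodular function over a partition matroid whose ground set is too large to enumerate and is explored through an α-approximate incremental oracle. Goundan and Schulz (2007) proved that the locally greedy algorithm has ratio α + 1, and asked whether randomization can improve it. We prove that two coupled random passes beat α + 1 for every α > 1. We then prove that α + 1 is asymptotically optimal for *greedy search*. This class includes randomized greedy algorithms, restarts and best-response dynamics, followed by arbitrary optimization over the elements found. The best ratio of an efficient greedy search is α + 1 − α^{−Θ(1)} as α → ∞. For efficient algorithms with no restriction on their oracle calls, we prove the weaker lower bound α + 2/3 − O(α^{−1/2}). Hence, for large α, the guarantee α + 1/2 + o(1) of the continuous greedy algorithm cannot be obtained from an incremental oracle, even in rank three.

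*Key words:* approximation algorithms; greedy algorithm; matroids; oracle lower bounds; submodular functions

## 1. Introduction

In many instances of submodular maximization, a single element is itself a combinatorial object, such as a packing of a bin or a player's strategy. There are exponentially many elements, and finding one of largest incremental value may be NP-hard. What is available is a subroutine that finds a good element for the solution at hand.

Goundan and Schulz (2007) showed that greedy algorithms tolerate such a subroutine well. If it loses a factor α, greedy loses about α + 1/2 over a uniform matroid and α + 1 over a partition matroid. For explicitly listed ground sets, the continuous greedy algorithm later removed the difference between the two constraints. We show that, for large α, the difference persists when the subroutine is the only practical way of finding elements.

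### 1.1. Preliminaries

Throughout, $f:2^E\to\mathbb R$ is normalized, nondecreasing and submodular. We write $\rho_A(B)=f(A\cup B)-f(B)$, which is nonincreasing in $B$. If $A'$ contains each element of $A$ independently with probability $t$, then

$$\mathbb E\,\rho_{A'}(B)\ge t\,\rho_A(B) \tag{1}$$

(Feige et al. (2011), Lemma 2.2).

The ground set is the disjoint union of nonempty **parts** $E_1,\dots,E_k$. A set is **feasible** if it has at most one element in each part. A part of capacity $l$ can be replaced by $l$ parts of parallel copies, so our upper bounds extend to all partition matroids, with $k$ the rank.

An algorithm has **ratio** $r$ if, on every instance, the optimum is at most $r$ times the expected value of its output. We write $\beta=1/\alpha$.

### 1.2. Problem Description and Literature Survey

The problem is $z_{opt}=\max\{f(S): S \text{ feasible}\}$. An algorithm knows the names of the elements and their parts, and has two oracles:

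- A **value oracle** returns $f(S)$.
- An **α-approximate incremental oracle** takes a **call** $(S,i)$, where $S$ need not be feasible. It returns $e\in E_i$ with $\alpha\rho_e(S)\ge\max_{e'\in E_i}\rho_{e'}(S)$. The answer is a function of $(S,i)$.

The **cost** of an execution is the number of oracle queries plus the number of element names written in the queries and the output. Other computation is free. An algorithm is **efficient** if its cost is polynomial in $k$ and $\log|E|$.

The **locally greedy algorithm** starts from $\emptyset$, visits each part once, and adds the oracle's answer to its solution. We also consider a much wider class. A call $(S,i)$ is **saturated** if $S$ meets every part other than $E_i$.

> **GREEDY SEARCH**
>
> During an execution, sets become **certified** as follows.
>
> **(C1)** The empty set is certified, and so is every subset of a certified set.
>
> **(C2)** If $S$ is certified, $S\cap E_i=\emptyset$, and the call $(S,i)$ returns $e$, then $S\cup\{e\}$ is certified.
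>
> **(C3)** A feasible set submitted to the value oracle is certified if its value is at least $z_{opt}/(\alpha+1)$.
>
> A **greedy search** is a randomized algorithm that makes saturated calls only on certified sets. Its other calls, its value queries and its feasible output are unrestricted.

Rules (C1) and (C2) allow adaptive and random orders, backtracking, beam search and best-response dynamics. Rule (C3) allows the search to continue from any recombined solution that is as good as a locally greedy one.

Nemhauser et al. (1978) and Fisher et al. (1978) analyzed greedy algorithms for $\alpha=1$. Goundan and Schulz (2007) proved the ratios $(1-e^{-1/\alpha})^{-1}$ for uniform matroids and $\alpha+1$ for partition matroids. Their tight example concerns one deterministic run.

The continuous greedy algorithm of Calinescu et al. (2011) has ratio $e/(e-1)$ over any matroid with a listed ground set. For SEPARABLE ASSIGNMENT it approaches $(1-e^{-1/\alpha})^{-1}$, because the single-bin subroutine can be run on averaged profits. The algorithms of Filmus and Ward (2014) and Ganz Rozenman et al. (2026) also optimize averages of incremental values over many sets. An incremental oracle handles one set at a time.

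For $\alpha=1$, greedy in random order obtains more than half of the optimum. Korula et al. (2018) proved this for welfare maximization, and Buchbinder et al. (2020) obtained the fraction 0.5096 for partition matroids. Buchbinder et al. (2019) obtained 0.5008 deterministically for general matroids. These papers argue that greedy runs cannot all be tight at once, and we borrow that idea in Section 3.

For large α, we know of no earlier guarantee below $\alpha+1$ in the present model. Nor do we know of a lower bound beyond the uniform-matroid ratio for randomized algorithms. Hiding an optimal solution from a value oracle, as in Section 4, goes back to Nemhauser and Wolsey (1978).

## 2. Motivation

Since $(1-e^{-1/\alpha})^{-1}=\alpha+\tfrac12+O(1/\alpha)$, the question concerns the additive term. This term measures how much the chosen elements reduce the incremental values of optimal elements in parts that are *still to be filled*. In a random order, one might expect half of that reduction to fall harmlessly on parts already filled. The direct argument, however, saves only the share of the last part.

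**OBSERVATION 1.** *The locally greedy algorithm in uniformly random order has ratio at most $\alpha+1-1/k+1/\alpha$.*

*Proof.* Let $\{o_1,\dots,o_k\}$ be optimal, let $S$ be the output, and let $S^-$ be $S$ without its last element. Then
$$\alpha f(S)\ge\sum_i\rho_{o_i}(S^-)\ge z_{opt}-f(S^-).$$
Put $V=\mathbb Ef(S)$. If part $i$ is last, the last increment is at least $\beta(f(\{o_i\})-f(S))$. Its expectation is therefore at least $\beta(z_{opt}/k-V)$. Thus $(\alpha+1+\beta)V\ge(1+\beta/k)z_{opt}$, which implies the claim. □

This saving vanishes as the rank grows. In Section 3 we obtain a saving that does not depend on the rank. In Sections 4 and 5 we show that, for fixed $k$ and $\alpha\to\infty$, no efficient greedy search improves on Observation 1 by more than $o(1)$.

Let $r_g(\alpha)$ and $r(\alpha)$ be the infima of the ratios of efficient greedy searches and of all efficient algorithms, respectively. Our results give, as $\alpha\to\infty$,

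$$\alpha+1-O(\alpha^{-1/5})\le r_g(\alpha)\le\alpha+1-\Omega(\alpha^{-4}),$$

$$\alpha+\tfrac23-O(\alpha^{-1/2})\le r(\alpha)\le r_g(\alpha).$$

## 3. An Improved Result over Partition Matroids

For $\alpha>1$, put $\sigma=(8\alpha)^{-2\alpha/(\alpha-1)}$ and $\delta=\beta\sigma/8$. Note that $\sigma^{1-\beta}=\beta^2/64$.

> **TWO-PASS GREEDY ALGORITHM**
>
> **Step 1:** Give each part $i$ an independent uniform label $x_i\in[0,1]$.
>
> **Step 2:** Run the locally greedy algorithm in decreasing order of $x_i$, obtaining $S'$.
>
> **Step 3:** Run it again from $\emptyset$, in decreasing order of $(x_i-\sigma)\bmod 1$, obtaining $S$.
>
> **Step 4:** Form $T$ by taking the elements of $S'$ in the parts with $\sigma<x_i\le\sigma+\delta$, and the elements of $S$ in all other parts.
>
> **Step 5:** Return the better of $S$ and $T$.

We first show that a nearly tight random pass has a rigid profile. Let $O=\{o_1,\dots,o_k\}$ be optimal, and scale so that $f(O)=1$. Consider one pass in decreasing order of independent uniform labels, with output $S$. We use the following notation:

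- $S_{<i}$ is the solution just before part $i$ is visited.
- $P_s$ consists of the chosen elements whose parts have label above $s$.
- $O_s$ consists of the optimal elements whose parts have label at most $s$.

Define $V=\mathbb Ef(S)$, $\varepsilon=(\alpha+1)V-1$, and

$$A(s)=\mathbb E\sum_{o_i\in O_s}\rho_{o_i}(S_{<i}),\qquad Q(s)=\mathbb E\,\rho_{O_s}(S),\qquad G(s)=V-\mathbb Ef(P_s).$$

These functions vanish at 0. They are polynomials, because the number of labels below $s$ is binomial and independent of the order. Submodularity and the oracle guarantee give, for $t\le s$,

$$Q(s)-Q(t)\le A(s)-A(t)\le\alpha\,(G(s)-G(t)). \tag{2}$$

Since $G(1)=V$ and $Q(1)\ge1-V$, it follows that

$$0\le\alpha G(s)-Q(s)\le\varepsilon. \tag{3}$$

**LEMMA 1.** *For all $s\in[0,1]$,*
$$s^{1+\beta}-\varepsilon\le(1+\beta)Q(s)\le(1+\beta)A(s)\le s^{1+\beta}+\varepsilon.$$

*Proof.* Let $a_i(s)$ be the expectation of $\rho_{o_i}(P_s)$, given that part $i$ has label at most $s$. Under this condition, $P_s$ depends only on the other labels. Hence $a_i$ is nondecreasing and $A'=\sum_i a_i$, so $A$ is convex.

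For $t\le s$, bound the value of adding $O\setminus O_t$ to $P_s$ by the sum of the individual increments. In expectation, labels above $s$ contribute at most $A(1)-A(s)$, and labels in $(t,s]$ contribute $(s-t)A'(s)$. Using $V+A(1)\le1+\varepsilon$, we get

$$\mathbb Ef\big(P_s\cup(O\setminus O_t)\big)\le1+\varepsilon-G(s)-A(s)+(s-t)A'(s). \tag{4}$$

At $t=0$ the left side is at least 1, so $sA'(s)\ge(1+\beta)A(s)-\varepsilon$. Thus $((1+\beta)A(s)-\varepsilon)/s^{1+\beta}$ is nondecreasing on $(0,1]$. Its value at 1 is at most 1, which proves the last inequality. The middle one follows from (2).

Given $P_s$ and $O_s$, the set $O_t$ is an independent sample of $O_s$ at rate $t/s$. By (1),

$$Q(s)-Q(t)\le\mathbb E\,\rho_{O_s}(P_s\cup O_t)\le(1-t/s)\,\mathbb E\,\rho_{O_s}(P_s)\le(1-t/s)(G(s)+Q(s)).$$

Letting $t\to s$ and using (3) gives $sQ'(s)\le(1+\beta)Q(s)+\beta\varepsilon$. Thus $((1+\beta)Q(s)+\beta\varepsilon)/s^{1+\beta}$ is nonincreasing. Its value at 1 is at least $(1+\beta)(1-V)+\beta\varepsilon=1$, which proves the first inequality. □

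**THEOREM 1.** *For every $\alpha>1$, the TWO-PASS GREEDY ALGORITHM has ratio at most*
$$\alpha+1-\tfrac18(8\alpha)^{-4\alpha/(\alpha-1)}.$$
*For $\alpha\ge2$, this is $\alpha+1-\Omega(\alpha^{-4})$.*

*Proof.* Each pass uses independent uniform labels, so the two passes have the same $V,A,Q,G$. Primes on sets refer to the first pass. Put $\tau=\sigma+\delta$ and $X=P'_\sigma\setminus P'_\tau$, so that $T=X\cup P_\delta$. Let $R=O\setminus O'_\sigma$, which is $O_{1-\sigma}$ in the second pass. Monotonicity and submodularity give

$$\rho_X(P_\delta)\ge\rho_X(S\cup R)\ge\rho_X(R)-\rho_S(R)\ge\rho_X(P'_\tau\cup R)-\rho_S(R). \tag{5}$$

For the first term on the right,
$$\mathbb Ef(P'_\sigma\cup R)\ge1-\mathbb E\,\rho_{O'_\sigma}(P'_\sigma)\ge1-G(\sigma)-A(\sigma).$$
Subtract (4) with $t=\sigma$ and $s=\tau$. Then (2), the convexity of $A$ and Lemma 1 yield

$$\begin{aligned}
\mathbb E\,\rho_X(P'_\tau\cup R)&\ge(1+\beta)\big(A(\tau)-A(\sigma)\big)-\big(A(\tau+\delta)-A(\tau)\big)-\varepsilon\\
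&\ge(1+\beta)\delta\sigma^\beta-\delta(\sigma+2\delta)^\beta-5\varepsilon\\
&\ge\beta\delta\sigma^\beta(1-2\delta/\sigma)-5\varepsilon.
\end{aligned}$$

For the second term, (1) gives $\mathbb Ef(R)\ge1-\sigma$. Also $V=\beta(1+\varepsilon)/(1+\beta)$ and $(1-\sigma)^{1+\beta}\le(1-\sigma)(1-\beta\sigma)$. By Lemma 1,

$$\mathbb E\,\rho_S(R)\le V+Q(1-\sigma)-(1-\sigma)\le\beta\sigma^2+\varepsilon.$$

Finally, (3) and Lemma 1 give $G(\delta)\le\beta\delta\sigma^\beta/(1+\beta)+2\varepsilon$. Since $\mathbb Ef(T)=V-G(\delta)+\mathbb E\,\rho_X(P_\delta)$, these bounds and (5) imply

$$\begin{aligned}
\mathbb Ef(T)-V&\ge\beta\delta\sigma^\beta\Big(\frac{\beta}{1+\beta}-\frac{2\delta}{\sigma}\Big)-\beta\sigma^2-8\varepsilon\\
&\ge\frac{\beta^3\sigma^{1+\beta}}{32}-\beta\sigma^2-8\varepsilon=\beta\sigma^2-8\varepsilon.
\end{aligned}$$

Therefore $\alpha+1$ times the expected value of the output is at least
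$$1+\varepsilon+\max\{0,\beta\sigma^2-8\varepsilon\}\ge1+\beta\sigma^2/8.$$
The ratio is at most $(\alpha+1)/(1+\beta\sigma^2/8)\le\alpha+1-\sigma^2/8$. □

### 3.1. Discussion on Running Time

The algorithm makes $2k$ incremental calls and two value queries, whatever the size of $E$. All its calls are on certified sets, so it is an efficient greedy search.

## 4. A Family of Hard Instances

Our oracle hides the optimal elements and returns *decoys*. A decoy overlaps optimal elements of other parts, which entitles the oracle to give worse answers in those parts later. Decoys also overlap one another slightly, unless one was produced in response to the other. This second overlap makes it unprofitable to combine unrelated answers.

Fix integers $k,q\ge2$, and suppose that $\eta=\sqrt{k^3/\alpha}\le1/100$. Put

$$L=\lceil\sqrt{k\alpha}\,\rceil,\qquad\lambda=(1-43\eta)\beta,\qquad\varphi=k\beta/L,\qquad m=20kL\beta^2,$$

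$$p=\eta\beta^2,\qquad n=\lceil200L^2\ln(4q^2/p)\rceil.$$

Then $L>k$, $L\beta\le2\eta$, $k\varphi\le\eta\beta$ and $m\le40\eta\beta$.

**Elements.** Part $i$ contains the following **special** elements:

- One optimal element $o_i$, of weight $w=0$.
- $q+1$ **fillers**, each of weight $w=\beta(1-k\beta)$.
- One **decoy** $z$ for each choice of a **row** $d_z\in\{0,\frac12,1\}^k$ with sum at most 1, a **loss** $\ell_z\in\{0,\frac12,\dots,L-1\}$, and a color vector $c_z\in\{1,\dots,5L\}^n$. Its weight is
$$w_z=\beta(1-\lambda\ell_z)-\lambda\sum_jd_z(j)-k\varphi-m.$$

The bounds above give $w_z\ge0$. Let $M$ be the number of special elements in a part. Pad each part with null elements, of weight 0, to size $N=2q+\lceil2qM/p\rceil$. Name the elements of each part by a uniformly random permutation. Then $|E|\le q^C$, where $C$ depends only on α and $k$.

**Objective.** If $H$ is the set of decoys in $S$, let

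$$f(S)=\sum_{j=1}^k\min\Big\{1,\ \mathbf 1[o_j\in S]+\sum_{z\in H}(\lambda d_z(j)+\varphi)\Big\}+\frac mn\sum_{t=1}^n\big|\{c_z(t):z\in H\}\big|+\sum_{z\in S}w_z.$$

This is a sum of budget-additive functions, so it is nondecreasing and submodular. A decoy has value $\beta(1-\lambda\ell_z)$, and every element other than the $o_i$ has value at most β. Hence $z_{opt}=k$.

**Oracle.** A **pointing rule** is any map that assigns a row to each pair $(H,i)$, where $H$ is a set of decoys. Given such a rule, the oracle answers $(S,i)$ as follows.

> **DECOY ORACLE**
>
> **Step 1:** If $S$ contains an optimal element or all fillers of part $i$, return an exact maximizer.
>
> **Step 2:** Let $H$ be the set of decoys in $S$. If $|H|\ge L$, return the first filler of $E_i\setminus S$.
>
> **Step 3:** Otherwise return a decoy $e\in E_i$ with the row prescribed for $(H,i)$ and with loss $\ell_e=\sum_{z\in H}d_z(i)$. Choose each $c_e(t)$ independently and uniformly among the colors that $H$ does not use in coordinate $t$.

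The random choices are made once for each pair $(S,i)$, independently. We may assume that calls are never repeated. In Step 3, we call $H$ the **history** of $e$ and denote it by $H(e)$.

**LEMMA 2.** *For every pointing rule and every outcome of its random choices, the DECOY ORACLE is α-approximate.*

*Proof.* In Step 2, the filler $e$ has $\alpha\rho_e(S)=1-k\beta=1-L\varphi\ge\rho_{o_i}(S)$.

In Step 3, no minimum is truncated, since $L(\lambda+\varphi)\le L\beta<1$. All colors of $e$ are new to $S$. Therefore $\alpha\rho_e(S)=1-\lambda\ell_e\ge\rho_{o_i}(S)$.

In both cases $\alpha\rho_e(S)\ge\beta$, which bounds the incremental value of every other element of $E_i$. □

Call an execution **regular** if it has the following three properties.

- **(R1)** The algorithm never writes a special element before the oracle has returned it.
- **(R2)** Decoys returned by different calls agree in at most $n/(2L)$ color coordinates. In particular, they are distinct.
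- **(R3)** If a decoy $z$ is returned before a decoy $e$ and $z\notin H(e)$, they agree in at least $n/(20L)$ coordinates.

**LEMMA 3.** *For every pointing rule, an algorithm of cost at most $q$ has a regular execution with probability at least $1-p$.*

*Proof.* Reveal the random choices only when they are needed, and stop at the first violation. Until then, all answers are determined by the returned elements. The other special elements of a part are thus uniformly placed among the names not yet written or returned. So (R1) is violated with probability at most $qM/(N-2q)\le p/2$.

Now condition on everything revealed before a decoy $e$ is drawn, and let $z$ be an earlier decoy. The events $c_e(t)=c_z(t)$ are independent, and each has probability at most $1/(4L)$.

Suppose that $z\notin H(e)$. By (R2) and $|H(e)|<L$, the color of $z$ is unused by $H(e)$ in at least half of the coordinates. The expected fraction of agreements is then at least $1/(10L)$.

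By Hoeffding's inequality, the fraction of agreements differs from its mean by more than $1/(20L)$ with probability at most $2e^{-n/(200L^2)}\le p/(2q^2)$. A union bound over all pairs finishes the proof. □

A **chain** is a feasible set of returned decoys in which each member belongs to the history of every later member. It is **complete** if it has $k$ members. The next lemma reduces our lower bounds to a statement about chains.

**LEMMA 4.** *Fix a pointing rule and an algorithm of cost at most $q$.*

*(a) In a regular execution, every feasible set written by the algorithm is a complete chain or has value at most $k\beta-k\beta^2<z_{opt}/(\alpha+1)$.*

*(b) Suppose that in every regular execution, every complete chain has total loss at least $k-1$. Then, for some fixed naming and some fixed outcome of the oracle's random choices,*
$$z_{opt}\ge(\alpha+1-1/k-44\eta)\;\mathbb Ef(\text{output}).$$

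*Proof.* (a) By (R1), the set consists of null elements, fillers and returned decoys. If it is not a complete chain, one of three cases applies:

- It has fewer than $k$ nonnull elements, and so has value at most $(k-1)\beta$.
- It contains a filler, which has value $\beta-k\beta^2$.
- It contains two decoys as in (R3), whose joint value is at most $2\beta-m/(20L)=2\beta-k\beta^2$.

In each case subadditivity gives the bound.

(b) A complete chain has value at most $\sum_z\beta(1-\lambda\ell_z)\le k\beta-\beta\lambda(k-1)$. By (a), this bounds the value of the output in every regular execution. By Lemma 3, its expectation is at most

$$k\beta-\beta\lambda(k-1)+pk\le k\beta(1-\beta\gamma),\qquad\text{where }\gamma=1-1/k-44\eta.$$

Some fixed naming and oracle give at most this expectation. It remains to note that $\alpha/(1-\beta\gamma)\ge\alpha+\gamma$. □

## 5. Lower Bounds over Partition Matroids

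In one greedy run, the oracle can aim each decoy at an unfilled part. Each of the first $k-1$ decoys then causes one unit of loss. The difficulty is that an algorithm may delete elements and ask again, keeping the answers of small loss. The rule below defeats this by maintaining a forest.

**THEOREM 2.** *Let $k\ge2$ and $\alpha\ge10^4k^3$. There is a constant $C=C(\alpha,k)$ such that, for every $q\ge2$, some ground set with $k$ parts and $q\le|E|\le q^C$ has the following property. Every greedy search of cost at most $q$ on this ground set has ratio at least*
$$\alpha+1-\frac1k-44\sqrt{k^3/\alpha}.$$

*Proof.* We use two kinds of rows. A decoy **points to** part $j$ if its row is the $j$th unit vector. It is a **root** if its row is zero.

In a feasible set $T$ of such decoys, draw an arc from $z$ to $y$ if $z$ points to the part of $y$. A member of $T$ is **spare** if its loss exceeds its in-degree in $T$. Call $T$ **good** if:

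1. The loss of each member is at least its in-degree.
2. There is no directed cycle.
3. There is at most one root.
4. If $T$ has a root and $|T|<k$, some spare member has a directed path, possibly of length zero, to the root.

A good set with $k$ members has at least $k-1$ arcs, so its total loss is at least $k-1$.

*Subsets of good sets are good.* Let $T'$ be a proper subset of a good set $T$. Only property 4 needs checking, so suppose that $T'$ contains the root. Let $K$ and $K'$ be the sets of members that reach the root within $T$ and $T'$, respectively.

If $K'\ne K$, some arc leads from $z\in K\setminus K'$ to $y\in K'$. Then $z\notin T'$, so $y$ is spare in $T'$.

If $K'=K$, then $|T|<k$, because a good set with $k$ members has $K=T$. The spare member given by property 4 for $T$ lies in $K'$ and remains spare.

*The pointing rule.* Given $(H,i)$, put $H^\circ=H\setminus E_i$.

- **(P1)** If $H$ misses a part $j\ne i$, the new decoy points to the first such part.
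- **(P2)** Otherwise, if $H^\circ$ is good and has a root, the new decoy points to the part of a spare member given by property 4.
- **(P3)** In all remaining cases, the new decoy is a root.

Consider a regular execution. All losses of returned decoys are integers. Every certified set is a chain: this is preserved by (C1) and (C2), and holds for (C3) by Lemma 4(a).

*Every chain is good.* We use induction on the time at which the last member $e\in E_i$ of the chain was returned. Write the chain as $T\cup\{e\}$ and let $H=H(e)$. Then $T\subseteq H^\circ$, and $T$ is good by induction. By definition, $\ell_e$ is at least the number of members of $H^\circ$ that point to part $i$.

If (P1) was used, $e$ has no outgoing arc in $T\cup\{e\}$ and is not a root. The in-degrees of the other members do not change, so all four properties persist.

Otherwise the call was saturated. It was therefore made on a certified set, so $H^\circ$ is a chain with $k-1$ members. It is good by induction. There are two cases:

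- If $H^\circ$ has no root, then $e$ becomes the only root.
- If $H^\circ$ has a root, the arc from $e$ enters a spare member, which preserves property 1. That member reaches the root and all out-degrees are at most one, so $e$ lies on no cycle.

In both cases $H^\circ\cup\{e\}$ is good, since property 4 is vacuous. Its subset $T\cup\{e\}$ is good as well.

Thus every complete chain has total loss at least $k-1$, and Lemma 4(b) applies. □

For fixed α and $k$, an efficient algorithm has cost at most $q$ on these instances once $q$ is large. Taking $k=\lceil\alpha^{1/5}\rceil$ and using Theorem 1 gives our main conclusion.

**COROLLARY 1.** *As $\alpha\to\infty$,*
$$\alpha+1-O(\alpha^{-1/5})\le r_g(\alpha)\le\alpha+1-\Omega(\alpha^{-4}).$$

### 5.1. Unrestricted Oracle Calls

An unrestricted algorithm can submit a union of several solutions that together meet every part. The pointing rule must then serve all of them at once. For three parts, this can be done with no reduction in total loss.

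**THEOREM 3.** *For $k=3$, Theorem 2 holds for all randomized algorithms, with no restriction on their calls.*

*Proof.* Given $(H,i)$, let $\ell=\sum_{z\in H}d_z(i)$. For $j\ne i$, define

$$u_j=\min_{z\in H\cap E_j}\big(\ell_z+\ell-d_z(i)\big),$$

with $u_j=\infty$ if $H\cap E_j=\emptyset$. Each finite $u_j$ is a nonnegative multiple of $\frac12$.

If both values are positive, the row puts $\frac12$ on each part other than $i$. Otherwise, choose $j$ with $u_j=0$, and let the row put 1 on the part $h\notin\{i,j\}$.

We claim that in a regular execution, every returned decoy $e\in E_i$ satisfies

$$\ell_e+d_e(j)\ge\tfrac12\quad\text{and}\quad d_e(j)\le u_j\qquad\text{for both }j\ne i. \tag{6}$$

This is immediate if both values $u_j$ are positive. Otherwise we argue by induction on time. Let $z\in H\cap E_j$ attain $u_j=0$. Then $\ell_z=0$ and $\ell=d_z(i)$. By (6) for $z$, we have $\ell\ge\frac12$, which gives the first inequality for $e$.

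Since $z$ accounts for all of $\ell$, every $y\in H\cap E_h$ has $d_y(i)=0$. By (6) for $y$, we have $\ell_y\ge\frac12$. Hence $u_h\ge1$, which gives the second inequality.

Now let $z,e,y$ be a complete chain, returned in that order, in parts $j,i,h$. Every row sums to one and vanishes on its own part. Therefore

$$\begin{aligned}
\ell_z+\ell_e+\ell_y&\ge\ell_z+\ell_e+d_z(h)+d_e(h)\\
&=2+\big(\ell_z+\ell_e-d_z(i)\big)-d_e(j)\ge2,
\end{aligned}$$

where the last step is (6) for $e$. Lemma 4(b) applies. □

### 5.2. Applications of the Lower Bounds

**Uniform and partition matroids.** Theorem 3 shows that the continuous greedy guarantee requires more than an incremental oracle.

**COROLLARY 2.** *We have $r(\alpha)\ge\alpha+\frac23-O(\alpha^{-1/2})$. For all sufficiently large α, no efficient algorithm attains over partition matroids the ratio $(1-e^{-1/\alpha})^{-1}$ that greedy attains over uniform matroids.*

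**Fixed rank.** By Observation 1 and Theorem 2, the best ratio of an efficient greedy search with $k\ge2$ parts is $\alpha+1-1/k+o(1)$, for fixed $k$ as $\alpha\to\infty$. One random pass attains it. For $k=3$, Theorem 3 shows that the same value is optimal among all efficient algorithms.

**Basic utility games.** Regard the parts as players who are paid their incremental values, as in Vetta (2002). Starting from the empty profile, let a randomized, adaptive scheduler repeatedly make one player withdraw or adopt the oracle's response to the others. This process is a greedy search. Hence, with α-approximate responses and polynomially many moves, even the best profile visited can have worst-case ratio no smaller than $\alpha+1-O(\alpha^{-1/5})$.

## 6. Concluding Remarks and Open Questions

Randomization and recombination improve the bound α + 1 for every α > 1, but for greedy search the improvement tends to zero as α grows. Our lower bounds concern black-box oracles and large α. They do not apply when the subroutine accepts arbitrary profits, as in SEPARABLE ASSIGNMENT, and they give nothing for α = 1. Two questions remain.

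- We have not determined the unrestricted ratio. Our bounds place $r(\alpha)-\alpha$ between $\frac23-o(1)$ and 1. By the argument of Lemma 4, the limit would be 1 if some pointing rule gave total loss $k-o(k)$ under arbitrary calls.
- For large α, the saving $\alpha+1-r_g(\alpha)$ lies between the orders $\alpha^{-4}$ and $\alpha^{-1/5}$. What is its true order?
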